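\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\title[Link functions and inconsistency]{Link functions and inconsistency in non-parametric Bayesian estimation for Poisson point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study priors $g(W)$ for a Poisson intensity on $[0,1]^d$, with $W$ Gaussian and $\log g$ Lipschitz, when the true intensity measure charges points, curves or surfaces. For a Mat\'ern process of regularity $\alpha$ and links such as $\kappa+|x|^p$ ($\kappa>0$, $p\geq1$), the posterior converges to a wrong limit: of each of finitely many disjoint smooth interior components, of dimension $D<d$, it keeps the fraction $p(2\alpha+D)/\{p(2\alpha+D)+2(d-D)\}$. For Mat\'ern, Riemann-Liouville and squared exponential processes, every non-decreasing link of polynomial growth is inconsistent at some measure with one atom. For Brownian motion and non-decreasing links with infimum $\kappa>0$, consistency at every measure above $\kappa$ times Lebesgue measure holds if and only if $g$ belongs to de Haan's class $\Gamma$.
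\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

A Poisson point process on $\X=[0,1]^d$ is a random finite collection of points whose counts in disjoint Borel sets are independent, the count in $B$ being Poisson with mean $\Lambda_0(B)$; see \cite{kingman93}. We wish to estimate the finite measure $\Lambda_0$ from independent copies $X^{(n)}=(X_1,\ldots,X_n)$ of the process. We write $\nu(f)$ for $\int f\dd\nu$, let $\mu$ be Lebesgue measure on $\X$, and put $\nu_n=n^{-1}\sum_iX_i$.

One Bayesian approach, due to \cite{lo82}, places a gamma process prior on the measure. Its posterior is explicit and recovers every $\Lambda_0$, but the prior lives on discrete measures. The more common approach models a density as $g(W)$, for a Gaussian process $W$ and a \emph{link function} $g$. The exponential link was proposed by \cite{moller98}, a scaled logistic link by \cite{adams09}, and the square is used in \cite{lloyd15}. With $\Pi$ the law of $W$ and $\mathrm{d}\Lambda_w=g(w)\dd\mu$, the posterior is
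\begin{equation}
\label{post}
\Pi(A|X^{(n)})=\frac{\int_Ae^{n\Phi_n(w)}\dd\Pi(w)}{\int e^{n\Phi_n(w)}\dd\Pi(w)},\qquad \Phi_n(w)=\nu_n(\log g(w))-\mu(g(w)).
\end{equation}

Which link should one use? \cite{gs13} obtained optimal contraction rates for invertible Lipschitz links bounded below by some $\kappa>0$, and for $\kappa+|x|$. In their Remarks 3 and 4 they point out that their conditions on $g$ are not necessary, and leave open the possibility that the exponential link does worse. Later work gives rates for the logistic link \citep{kirichenko15}, the square \citep{grant19} and the exponential \citep{dolera26}, and treats models with covariates \citep{giordano23}; for other priors see \cite{belitser15} and \cite{donnet17}. All these results assume that $\Lambda_0$ has a sufficiently regular density, and they suggest that the link matters little.

Point patterns, however, often contain ties, or events lying on roads, faults and coastlines. Formula \eqref{post} is then still what one computes, and one would hope that it gives at least the right expected counts. Let $\rho$ be the bounded Lipschitz metric, which metrises weak convergence of finite measures. We say that the posterior \emph{converges to} $\Lambda_\infty$ if
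\[
\Pi(w:\rho(\Lambda_w,\Lambda_\infty)>\eps|X^{(n)})\to0
\]
in probability for every $\eps>0$, and that it is \emph{consistent at} $\Lambda_0$ if it converges to $\Lambda_0$. Asking for consistency at all true measures is in the spirit of \cite{diaconis86}. The theory of misspecified models in \cite{kleijn06} does not decide the matter, because in the cases of interest the expected log-likelihood is unbounded over the model.

We show that here the link is decisive. Throughout, $\log g$ is Lipschitz.
\begin{enumerate}[(i)]
\item For Mat\'ern processes and links such as $\kappa+|x|$ and $\kappa+x^2$, we find the limit of the posterior when $\Lambda_0$ is a bounded density $\lambda_0\geq\kappa$ plus disjoint smooth interior components of lower dimension. Each component loses an explicit fraction of its mass (Theorem \ref{limit}). The same happens for sufficiently narrow peaks and ridges, and at a fixed integrable density the total mass can be learnt arbitrarily slowly (Corollary \ref{slow}).
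\item For Mat\'ern, Riemann-Liouville and squared exponential processes, a non-decreasing link can be consistent at atoms of all sizes only if it grows faster than every polynomial (Theorem \ref{monotone}). For these processes this excludes every link in the main theorem of \cite{gs13}.
\item For Brownian motion and non-decreasing links with infimum $\kappa>0$, the posterior is consistent at every $\Lambda_0\geq\kappa\mu$ exactly when $g$ lies in the class $\Gamma$ of \cite{dehaan70}, known from the Gumbel domain of attraction (Theorem \ref{gamma}). The link $\kappa+e^x$ is in this class.
\end{enumerate}
We know of no earlier results of these kinds. The mechanism is as follows. To fit a singular component, $W$ must form a spike whose prior cost is of order $n$, the order of the log-likelihood. Under a link of polynomial growth, a change in the mass of the spike changes this cost by order $n$ as well, so the data never overrule the prior.

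Our proofs reduce the posterior to a penalised likelihood problem of the type studied by \cite{good71} and \cite{montricher75}. The reduction is Laplace's method, carried out on the sieves of \cite{vdv08a}. That a roughness penalty on the \emph{logarithm} of a density leaves the total mass intact was observed by \cite{silverman82}.

Section \ref{results} describes the priors and proves the three theorems. Section \ref{priors} works out examples, including an exact limit for the softplus link. Two lemmas are proved in Appendix \ref{appendix}.

\section{Main results}
\label{results}

We always assume that $g:\rr\to(0,\infty)$ and that $\log g$ is Lipschitz, and we put $\kappa=\inf g\geq0$. Every Lipschitz link with $\kappa>0$ qualifies. The centred Gaussian process $W$ on $\X$ is one of the following.
\begin{enumerate}[(a)]
\item The Mat\'ern process of regularity $\alpha>0$, which is stationary with spectral density proportional to $(1+|\xi|^2)^{-\alpha-d/2}$.
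\item For $d=1$ and $\alpha>0$, the modified Riemann-Liouville process
\[
W(x)=\sum_{0\leq k\leq\alpha}Z_kx^k+\int_0^x(x-y)^{\alpha-1/2}\dd B_y,
\]
where the standard normal $Z_k$ and the Brownian motion $B$ are independent.
\item The squared exponential process, with covariance $e^{-|x-y|^2}$. Here $\alpha=\infty$.
\end{enumerate}
Let $(\hh,\|\cdot\|)$ be the reproducing kernel Hilbert space of $W$, and put $s=\alpha+d/2$; in case (c), $s$ is any finite number above $d/2$. The Sobolev space $H^s(\rr^d)$ has squared norm $\int(1+|\xi|^2)^s|\hat v|^2$, with the unitary Fourier transform. Constants $C,c_0>0$ may change from line to line. We use three standard facts.
\begin{enumerate}
\item[(W1)] $\phi_0(\delta)=-\log\pp(\|W\|_\infty<\delta)\leq\delta^{-C}$ for small $\delta$.
\item[(W2)] $\hh$ embeds continuously in $H^s(\X)$. Hence it embeds compactly in $C^{\alpha'}(\X)$ for $\alpha'<\alpha$, and its unit ball has $\|\cdot\|_\infty$-entropy $O(\delta^{-d/s})$.
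\item[(W3)] If $\alpha<\infty$, functions in $H^s(\rr^d)$ supported in a fixed compact subset of $(0,1)^d$ belong to $\hh$, with $\|v\|\leq C\|v\|_{H^s}$.
\end{enumerate}
For (W1) and the description of $\hh$ see \cite{vdv08a,vdv08b,vdv11}, and for the entropy bound see \cite{edmunds96}. In case (a), $\hh$ consists of the restrictions of elements of $H^s(\rr^d)$, with a multiple of the quotient norm. In case (b), $\hh$ consists of polynomials of degree at most $\alpha$ plus fractional integrals of order $s$ of $L_2$-functions, and (W2)--(W3) follow from the symbol $(i\xi)^{-s}$ of fractional integration.

We also need the following form of the Cameron-Martin bound and the inequality of \cite{borell75}. Here $\mathbb{B}_1$ and $\hh_1$ are the unit balls of $C(\X)$ and $\hh$.

\begin{thm}[\cite{vdv08b}, Section 5]
\label{borell}
For $\delta>0$, $v\in\hh$ and $k\geq0$,
\begin{align*}
\pp(\|W-v\|_\infty\leq\delta)&\geq\exp\bigl(-\tfrac12\|v\|^2-\phi_0(\delta)\bigr),\\
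\pp(W\notin\delta\mathbb{B}_1+k\hh_1)&\leq\exp\bigl(-\tfrac12\bigl(k-\sqrt{2\phi_0(\delta)}\bigr)_+^2\bigr).
\end{align*}
\end{thm}

By a \emph{weight} we mean a smooth function $u:\X\to[1/2,2]$. Define
\[
J_{t,u}(v)=\Lambda_0(\log g(v))-\mu(ug(v))-\frac{\|v\|^2}{2t},\qquad M(t,u)=\sup_{v\in\hh}J_{t,u}(v).
\]
A sequence $v_n$ is \emph{maximising for $u$} if $J_{n,u}(v_n)\geq M(n,u)-o(1)$, and simply \emph{maximising} if $u=1$. The next lemma turns questions about the posterior into deterministic ones. It is proved in Appendix \ref{appendix}.

\begin{lemma}
\label{laplace}
Assume that $\kappa>0$, or that $\Lambda_0=a\delta_{x_0}$ with $a>0$.
\begin{enumerate}[(i)]
\item For $t\geq2$ we have $|M(t,u)|\leq C\log t$. If $J_{t,u}(v)\geq M(t,u)-1$, then $\mu(g(v))$, $\|v\|^2/t$ and $\max_\X\log g(v)$ are at most $C\log t$.
\item If the posterior is consistent at $\Lambda_0$, then $\Lambda_{v_n}\to\Lambda_0$ weakly for some maximising sequence $v_n$.
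\item If a finite measure $\Lambda_\infty$ satisfies
\begin{equation}
\label{criterion}
\limsup_{n\to\infty}\{M(n,u)-M(n,1)\}\leq-\Lambda_\infty(\log u)\quad\text{for every weight }u,
\end{equation}
then the posterior converges to $\Lambda_\infty$, even almost surely.
\end{enumerate}
When $\kappa>0$, parts (i) and (iii) remain true, with convergence in probability, if $\Lambda_0$ depends on $n$ and has bounded mass.
\end{lemma}

For our first theorem, let $N_1,\ldots,N_m\subset(0,1)^d$ be smooth embedded submanifolds, with dimensions $0\leq D_j<d$ and surface measures $\sigma_j$. Let $F_j\subset N_j$ be pairwise disjoint compact sets, let $a_j$ be positive and continuous on $F_j$, and put $\mathrm{d}\Lambda_j=1_{F_j}a_j\dd\sigma_j$. This covers atoms, arcs and pieces of surfaces. Let $E_y$ be the normal space at $y\in N_j$, identified with $\rr^c$ for $c=d-D_j$. For $\varphi\in H^s(\rr^c)$ put $[\varphi]^2=\int|\xi|^{2s}|\hat\varphi|^2$. Given $r>0$, let $\chi_r$ be a smooth radial cut-off with values in $[0,1]$, equal to one for $|z|\leq r/2$ and supported in $|z|<r$. The following lemma is also proved in Appendix \ref{appendix}.

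\begin{lemma}
\label{slices}
Let $\hh$ carry the quotient norm of $H^s(\rr^d)$.
\begin{enumerate}[(i)]
\item For every $\eps>0$ and every small enough $r$ there is $C$ such that, for all $v\in\hh$, the slices $\varphi_y(z)=\chi_r(z)v(y+z)$, $z\in E_y$, satisfy
\[
\sum_j\int_{F_j}[\varphi_y]^2\dd\sigma_j(y)\leq(1+\eps)\|v\|^2+C\mu(|v|)^2.
\]
\item Let $\varphi$ be a radial Schwartz function on $\rr^c$ with $\hat\varphi$ compactly supported. Let $b\in C_c^\infty(N_j)$, let $h>0$ be smooth on $N_j$, and let $r$ be small. Put $f_\iota(y+z)=\chi_r(z)b(y)\varphi(z/(\iota h(y)))$ on the tube of radius $r$ over the support of $b$, and $f_\iota=0$ elsewhere. Then, as $\iota\downarrow0$,
\[
\iota^{2s-c}\|f_\iota\|^2_{H^s}\to[\varphi]^2\,\sigma_j(b^2h^{c-2s}).
\]
\end{enumerate}
\end{lemma}

\begin{thm}
\label{limit}
Let $W$ be the Mat\'ern process of regularity $\alpha>0$. Assume that $g(0)=\kappa>0$ and that $g(x)/|x|^p\to1$ as $|x|\to\infty$, for some $p\geq1$. Let $\Lambda_0=\lambda_0\mu+\sum_j\Lambda_j$, with $\Lambda_j$ as above and $\lambda_0\geq\kappa$ bounded and measurable. Then the posterior converges almost surely to
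\[
\Lambda_\infty=\lambda_0\mu+\sum_{j=1}^m\theta_j\Lambda_j,\qquad\theta_j=\frac{p(2\alpha+D_j)}{p(2\alpha+D_j)+2(d-D_j)}.
\]
It converges in probability to the same limit if, at sample size $n$, the mass of $\Lambda_j$ at each $y$ is spread over points $y+z$ with $z\in E_y$ and $|z|\leq r_{n,j}$, where
\[
r_{n,j}=o(\iota_{n,j}),\qquad\iota_{n,j}=n^{-p/\{p(2\alpha+D_j)+2(d-D_j)\}}.
\]
\end{thm}

\begin{proof}
We treat both statements at once. A constant factor in the covariance only replaces $n$ by a multiple of $n$ in $J_{n,u}$, so we may normalise as in Lemma \ref{slices}. We drop the index $j$ where possible, and put $c=d-D$ and $\gamma=p(1-\theta)/2$. Then $2s-c=2\alpha+D$ and $\iota_n=n^{-\gamma/c}$.

\emph{Step 1: the problem in one normal space.} For numbers $a,u,t>0$ let
\[
S(a,u,t)=\sup_{\varphi\in H^s\cap L_p(\rr^c)}\Bigl\{ap\log|\varphi(0)|-u\|\varphi\|_p^p-\frac{[\varphi]^2}{2t}\Bigr\}.
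\]
Splitting $\varphi$ smoothly into low and high frequencies gives $|\varphi(0)|\leq C(\|\varphi\|_p+[\varphi])$, so $S$ is finite. By translation invariance, $|\varphi(0)|$ may be replaced by $\|\varphi\|_\infty$. Replace $\varphi$ by $b\varphi(\cdot/h)$, where $b^p=(at)^\gamma(a/u)^\theta$ and $h^c=a/(ub^p)$. These values satisfy $ub^ph^c=b^2h^{c-2s}/t=a$, and so
\begin{equation}
\label{scaling}
S(a,u,t)=a\{\gamma\log(at)+\theta\log(a/u)+S(1,1,1)\}.
\end{equation}
The supremum can be approached by functions $\varphi$ as in Lemma \ref{slices}(ii) with $\varphi(0)>0$. Indeed, band-limited Schwartz functions are dense in $H^s\cap L_p$, and the objective is concave on $\{\varphi(0)>0\}$, so averaging over the orthogonal group does not decrease it. Put
\[
M_n^*=\mu(\lambda_0\log\lambda_0-\lambda_0)+\sum_j\int_{F_j}S(a_j(y),1,n)\dd\sigma_j(y).
\]

\emph{Step 2: $M(n,u)\leq M_n^*-\Lambda_\infty(\log u)+o(1)$.} Fix a weight $u$ and a small $\eps>0$. There are $B$ and $C_\eps$ such that $\log g(x)\leq\eps+p\log\max(|x|,B)$ for all $x$, and such that, pointwise,
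\[
\lambda_0\log g(v)-ug(v)\leq\lambda_0\log(\lambda_0/u)-\lambda_0+\min\{0,\,C_\eps-(1-\eps)u|v|^p\}.
\]
Take $r$ so small that Lemma \ref{slices}(i) applies and the following hold. The tubes $\{y+z:y\in F_j,\,z\in E_y,\,|z|<r\}$ are disjoint, lie in $\X$, and have total volume at most $\eps/C_\eps$. The map $(y,z)\mapsto y+z$ is injective there, with Jacobian at least $1-\eps$. Finally, $u(y+z)\geq(1-\eps)u(y)$.

Use the second term of the minimum in the tubes and the first term outside them. This gives
\begin{align*}
\mu(\lambda_0\log g(v)-ug(v))\leq{}&\mu(\lambda_0\log(\lambda_0/u)-\lambda_0)+\eps\\
&-(1-\eps)^3\sum_j\int_{F_j}u(y)\|\varphi_y\|_p^p\dd\sigma_j(y).
\end{align*}
If $J_{n,u}(v)\geq M(n,u)-1$, then $\mu(|v|)\leq C\log n$ by Lemma \ref{laplace}(i). The last term in Lemma \ref{slices}(i) is therefore $o(n)$. Also $|v|\leq\|\varphi_y\|_\infty$ wherever the mass of $\Lambda_j$ at $y$ is placed. Maximising slice by slice, we obtain
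\begin{align*}
M(n,u)\leq{}&\mu(\lambda_0\log(\lambda_0/u)-\lambda_0)+C\eps+o(1)\\
&+\sum_j\int_{F_j}\max\bigl\{S(a_j,(1-\eps)^3u,(1+\eps)n),\,a_jp\log B\bigr\}\dd\sigma_j,
\end{align*}
with $C$ independent of $\eps$. By \eqref{scaling}, the first term in the maximum tends to infinity uniformly and equals $S(a_j,1,n)-\theta_ja_j\log u+O(\eps)$. Now let $\eps\to0$.

\emph{Step 3: $M(n,1)\geq M_n^*-o(1)$.} For each $j$ take $\varphi$ as in Step 1, within $\eps$ of attaining $S(1,1,1)$. Let $\tilde a>0$ be smooth on $N$. Let $\zeta\in C_c^\infty(N)$ take values in $[0,1]$ and equal one on $F$, with disjoint supports for different $j$. In Lemma \ref{slices}(ii) take $b=\zeta\tilde a^{(\gamma+\theta)/p}$ and $h=\tilde a^{(1-\gamma-\theta)/c}$, and put $v_{n,j}=n^{\gamma/p}f_{\iota_n}$. For every small $r$,
\[
\|v_{n,j}\|^2_{H^s}/n\to[\varphi]^2\sigma(\zeta^2\tilde a),\qquad\mu(|v_{n,j}|^p)\to\|\varphi\|_p^p\,\sigma(\zeta^p\tilde a).
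\]
Uniformly in $y\in F$ and $z\in E_y$ with $|z|\leq r_{n,j}$,
\[
\log g(v_{n,j}(y+z))=\gamma\log(\tilde a(y)n)+\theta\log\tilde a(y)+p\log\varphi(0)+o(1).
\]
Choose $\tilde a$ uniformly close to $a$ on $F$, and then the support of $\zeta$ close to $F$. By \eqref{scaling}, for large $n$,
\begin{equation}
\label{spike}
\Lambda_j(\log g(v_{n,j}))-\mu(|v_{n,j}|^p)-\frac{\|v_{n,j}\|_{H^s}^2}{2n}\geq\int_{F_j}S(a_j,1,n)\dd\sigma_j-C\eps.
\end{equation}

The range of $g$ is $[\kappa,\infty)$, and the supports of the functions $\zeta$ are compact null sets. Hence some $v_0\in C_c^\infty(\rr^d)$ vanishes near these sets and satisfies
\[
\mu(\lambda_0\log g(v_0)-g(v_0))\geq\mu(\lambda_0\log\lambda_0-\lambda_0)-\eps.
\]
For small $r$, the summands of $v_n=v_0+\sum_jv_{n,j}$ have supports a fixed positive distance apart. They are bounded in $L_1$, and the kernel of $(1-\Delta)^s$ is smooth off the diagonal, so their mutual inner products in $H^s$ are $O(1)$.

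Furthermore, $g(v_n)\geq g(v_0)$, and $v_{n,j}\to0$ almost everywhere. For every $\eta>0$ we have $|g(x)-\kappa-|x|^p|\leq\eta|x|^p+C_\eta\min(|x|,1)$. It follows that
\[
\mu(g(v_n))=\mu(g(v_0))+\sum_j\mu(|v_{n,j}|^p)+o(1).
\]
With \eqref{spike}, this gives $J_{n,1}(v_n)\geq M_n^*-C\eps$ for large $n$.

Steps 2 and 3 yield \eqref{criterion}, and Lemma \ref{laplace}(iii) applies.
\end{proof}

The second statement of the theorem has a consequence for a fixed intensity function. For comparison, $\nu_n(\X)$ always estimates $\Lambda_0(\X)$ at the rate $n^{-1/2}$.

\begin{cor}
\label{slow}
Let $W$ and $g$ be as in Theorem \ref{limit}, and let $\eps_n\downarrow0$. There is an integrable $\lambda_0\geq\kappa$ such that, for $\Lambda_0=\lambda_0\mu$,
\[
\limsup_{n\to\infty}\mathbb{E}\,\Pi(w:\Lambda_w(\X)\leq\Lambda_0(\X)-\eps_n|X^{(n)})=1.
\]
\end{cor}

\begin{proof}
Start from $\lambda^{(0)}=\kappa$ and $n_0=1$. Given a bounded $\lambda^{(k-1)}$ and $n_{k-1}$, apply Theorem \ref{limit} to $\lambda^{(k-1)}\mu$ plus an interior atom of mass $2^{-k}/n_{k-1}$, spread uniformly over a ball of radius $\iota_n/\log n$. We obtain $n_k>n_{k-1}$ and a bounded $\lambda^{(k)}\geq\lambda^{(k-1)}$ with the following property. Under $\lambda^{(k)}$ and at sample size $n_k$, the set $\{\Lambda_w(\X)\leq\mu(\lambda^{(k)})-\eps_{n_k}\}$ has expected posterior probability at least $1-1/k$. Let $\lambda_0=\lim_k\lambda^{(k)}$. Then $n_k\mu(\lambda_0-\lambda^{(k)})\leq2^{-k}$, so the laws of $X^{(n_k)}$ under $\lambda_0$ and $\lambda^{(k)}$ are within $2^{-k}$ in total variation.
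\end{proof}

We turn to monotone links. Since $W$ is symmetric, it is enough to consider non-decreasing ones.

\begin{thm}
\label{monotone}
Let $W$ be any of the processes (a)--(c), and let $g$ be non-decreasing. Let $\lambda_0\geq\kappa$ be bounded and measurable, with $\lambda_0=0$ if $\kappa=0$. Put $\Lambda^a=\lambda_0\mu+a\delta_{x_0}$.
\begin{enumerate}[(i)]
\item If $x_0\in(0,1)^d$ and the posterior is consistent at $\Lambda^a$ for every $a>0$, then
\[
\frac{\log g(x)}{\log x}\to\infty\quad\text{as }x\to\infty.
\]
\item Let $\lambda_0>\kappa>0$. Assume either that $\alpha>2$ and $x_0\in(0,1)^d$, or that $\alpha>1$ and $x_0=0$. Then, whatever the growth of $g$, the posterior is inconsistent at $\Lambda^a$ for every $a>a_*=\mu(\lambda_0\log(\lambda_0/\kappa)-\lambda_0+\kappa)$.
\end{enumerate}
\end{thm}

\begin{proof}
Define
\begin{gather*}
Q(v)=\mu\bigl(g(v)-\lambda_0-\lambda_0\log(g(v)/\lambda_0)\bigr)\geq0,\\
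V(a,t)=\sup_{v\in\hh}\Bigl\{\log g(v(x_0))-\frac{Q(v)}{a}-\frac{\|v\|^2}{2t}\Bigr\},
\end{gather*}
where $Q(v)=\mu(g(v))$ if $\lambda_0=0$. Then $\frac12\mu(g(v))-C\leq Q(v)\leq\mu(g(v))+C$. For $\Lambda_0=\Lambda^a$, the expression in braces at $t=an$ equals $J_{n,1}(v)/a$ plus a constant. For continuous $0\leq f<1$ we have $Q(v)\geq\Lambda_v(f)+\mu(\lambda_0\log(1-f))$. Taking $f(x_0)$ close to one and the support of $f$ small, we see that
\begin{equation}
\label{lsc}
\Lambda_{v_n}\to\Lambda^a\quad\text{implies}\quad\liminf_nQ(v_n)\geq a.
\end{equation}

If $\alpha>2$, there are $k,q\in\hh$ with
\begin{equation}
\label{kq}
k\leq1=k(x_0),\qquad q(x_0)=0,\qquad q(x)\geq|x-x_0|^2.
\end{equation}
One can take $k=1$ in cases (a) and (b), $k(x)=e^{-|x-x_0|^2}$ in case (c), and $q(x)=e^d|x-x_0|^2k(x)$.

We prove (i) in three steps. Put $b=d/\min(\alpha,2)$.

\emph{Step 1: a consequence of consistency.} Let $v_n$ be the sequence given by Lemma \ref{laplace}(ii) for $\Lambda^a$. For any $a'>0$,
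\begin{equation}
\label{tangent}
V(a',an)\geq V(a,an)+(1/a-1/a')Q(v_n)-o(1).
\end{equation}
By Lemma \ref{laplace}(i), a bounded change in $t$ changes $V(a,t)$ by $o(1)$. So \eqref{lsc} gives $\liminf_{t\to\infty}\{V(a',t)-V(a,t)\}\geq1-a/a'$ for $a'>a$. Summing along finer and finer geometric progressions yields
\begin{equation}
\label{gain}
\liminf_{t\to\infty}\{V(a,t)-V(1,t)\}\geq\log a,\qquad a>1.
\end{equation}

\emph{Step 2: narrowing a spike.} Let $b'=b$ if $\alpha>2$, and let $b'>b$ be arbitrary otherwise. By (W2), $|v(x_0+z)+v(x_0-z)-2v(x_0)|\leq C\|v\||z|^{d/b'}$. If the right-hand side is below $2\tau$, one of the values $v(x_0\pm z)$ exceeds $v(x_0)-\tau$. Hence
\begin{equation}
\label{cap}
\mu\{v>v(x_0)-\tau\}\geq c_0(\tau/\|v\|)^{b'},\qquad0<\tau\leq v(x_0).
\end{equation}
Since $\tau\leq C\|v\|$, this holds for every larger $b'$ as well.

We claim that for $L\geq1$ and $v\in\hh$ there is $\tilde v\in\hh$ with
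\[
\tilde v(x_0)\geq v(x_0),\quad\|\tilde v\|\leq C_1L\|v\|,\quad\mu\{\tilde v>y\}\leq CL^{-b}\mu\{v>y\}\ \text{ for }y\geq0.
\]
If $v(x_0)\leq0$, take $\tilde v=0$. Otherwise, for $\alpha\leq2$ take
\[
\tilde v(x)=(\chi v)(x_0+L^{1/\alpha}(x-x_0)),
\]
where $0\leq\chi\leq1=\chi(x_0)$ is smooth and supported in a small ball around $x_0$. This dilation multiplies the $H^s$-norm by at most $L$ and volumes by $L^{-b}$, so (W2) and (W3) give the claim. For $\alpha>2$ take $\tilde v=v(x_0)k-L\|v\|q$. Then $\mu\{\tilde v>y\}\leq C\{(v(x_0)-y)_+/(L\|v\|)\}^{d/2}$, and the claim follows from \eqref{cap}.

Integrating over $y\geq0$ against $\mathrm{d}g(y)$ gives $\mu(g(\tilde v))\leq g(0)+CL^{-b}\mu(g(v))$. Thus $Q(\tilde v)\leq C+C_2L^{-b}Q(v)$, and
\[
V(1,C_1^2L^2t)\geq V(L^b/C_2,t)-C,
\]
with constants independent of $L$ and $t$. By \eqref{gain}, for each large $L$ and all large $t$ we have $V(1,C_1^2L^2t)-V(1,t)\geq b\log L-C$. Iterating, and then letting $L\to\infty$, we get
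\begin{equation}
\label{height}
\liminf_{t\to\infty}V(1,t)/\log t\geq b/2.
\end{equation}

\emph{Step 3: growth of $g$.} By \eqref{height}, $g$ is unbounded. Fix $0<\eta<b/2$. For large $x$ define $t$ by $g(x)=t^{b/2-\eta}$, and let $v$ come within one of attaining $V(1,t)$. By \eqref{height}, $v(x_0)>x$. Lemma \ref{laplace}(i) and \eqref{cap}, with $\tau=x/2$ and $b'=b+\eta$, give
\[
C\log t\geq\mu(g(v))\geq c_0\,g(x/2)\bigl(x/\sqrt{t\log t}\bigr)^{b+\eta}.
\]
So for large $x$,
\[
x^bg(x/2)\leq t^{b/2+\eta}=g(x)^{(b+2\eta)/(b-2\eta)}.
\]
The quantity $p_*=\liminf_{x\to\infty}\log g(x)/\log x$ therefore satisfies $b+p_*\leq p_*(b+2\eta)/(b-2\eta)$. As $\eta$ is arbitrary, $p_*=\infty$.

We prove (ii). Suppose that the posterior is consistent, and take $v_n$ from Lemma \ref{laplace}(ii). Since $\Lambda^a$ has an atom, $g$ is unbounded. As $|M(t,1)|\leq C\log t$, the difference $M(2n,1)-M(n,1)$ is bounded along a subsequence. Along it, $\|v_n\|^2/(4n)=J_{2n,1}(v_n)-J_{n,1}(v_n)$ is bounded. By (W2) we may assume that $v_n/\sqrt n$ converges, in $C^2$ in the first case and in $C^1$ in the second. The limit is zero. Otherwise $g(v_n)$ would tend to $\infty$ or to $\kappa$ uniformly on a ball, contradicting $\Lambda_{v_n}\to\Lambda^a$.

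In the first case take $q$ from \eqref{kq}. In the second take $q\in\hh$ with $q(0)=0$ and $q(x)\geq|x|$, namely $\sum_ix_i$, multiplied by $e^{d-|x|^2}$ for the process (c). Put $\tilde v_n=v_n-\tau\sqrt n\,q$ with $\tau>0$, and fix $L>1$. By Taylor's formula there is $r>0$, independent of $L$, such that for large $n$ and $|z|\leq r/L$,
\[
\tilde v_n(x_0+z)\leq\max_\pm v_n(x_0\pm Lz),\quad\text{respectively}\quad\tilde v_n(z)\leq v_n(Lz).
\]
On the rest of $\X$, $\tilde v_n\to-\infty$ uniformly. So $\mu(g(\tilde v_n))\leq2L^{-d}\mu(g(v_n))+\kappa+o(1)$. As $L$ is arbitrary and $g\geq\kappa$, we get $\limsup Q(\tilde v_n)\leq a_*$. Since $\tilde v_n(x_0)=v_n(x_0)$, \eqref{lsc} gives
\[
J_{n,1}(\tilde v_n)-J_{n,1}(v_n)\geq a-a_*-C\tau-o(1).
\]
For small $\tau$ this contradicts the fact that $v_n$ is maximising.
\end{proof}

For Brownian motion we can identify the consistent links exactly. A non-decreasing $g$ belongs to the class $\Gamma$ of \cite{dehaan70} if, for some positive function $\omega$,
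\begin{equation}
\label{dehaan}
\lim_{x\to\infty}\frac{g(x+y\omega(x))}{g(x)}=e^y\quad\text{for all }y\in\rr.
\end{equation}

\begin{thm}
\label{gamma}
Let $d=1$ and $W(x)=Z_0+B_x$, which is the process (b) with $\alpha=1/2$. Let $g$ be non-decreasing, with $\kappa>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item The posterior is consistent at every finite measure $\Lambda_0\geq\kappa\mu$.
\item The posterior is consistent at $g(0)\mu+a\delta_{1/2}$ for every $a>0$.
\item $g\in\Gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
Here $\|v\|^2=v(0)^2+\mu(\dot v^2)$, where a dot denotes the derivative. Clearly (i) implies (ii).

\emph{(ii) implies (iii).} We use the notation of the previous proof, with $\lambda_0=g(0)$ and $x_0=1/2$. By Theorem \ref{monotone}(i), $g$ grows faster than every polynomial. We have $Q(v)=\mu(G(v))$ for $G=g-\lambda_0-\lambda_0\log(g/\lambda_0)$. Note that $G(0)=0$ and $G(x)\sim g(x)$ as $x\to\infty$.

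Replacing $v$ by $v_+$ does not increase $\|v\|$, does not decrease $v(x_0)$, and lowers $Q(v)$ by $\mu(G(v)1_{v<0})$. The last quantity therefore tends to zero along the sequence $v_n$ in \eqref{tangent}. Since $G\geq c_0\log^2(g/\lambda_0)$ on $(-\infty,0]$, we get $\liminf\mu(\log(g(v_n)/\lambda_0))\geq0$. Together with $\mu(g(v_n))\to\lambda_0+a$ and \eqref{lsc}, this gives $Q(v_n)\to a$. Hence \eqref{tangent} can be used for $a'<a$ too, and \eqref{gain} improves to
\begin{equation}
\label{exactgain}
V(a,t)-V(1,t)\to\log a,\qquad a>0.
\end{equation}

Next we compute $V$ by the device of \cite{modica77}. Put
\[
I(A)=\int_0^A\sqrt{G(y)}\dd y,\qquad F(z)=\max_{A\geq0}\{\log g(A)-I(A)/z\}.
\]
Since $\log g$ is Lipschitz, $I(A)\geq c_0\sqrt{g(A)}$ for large $A$. So a maximiser $A(z)$ exists and satisfies $g(A(z))\leq z^3$ for large $z$, whence $A(z)=o(z)$. We claim that
\begin{equation}
\label{VF}
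V(a,t)=F(z)+o(1),\qquad z=\sqrt{at/8}.
\end{equation}
For the upper bound it suffices to consider $v\geq0$ with $\mu(g(v))\leq C\log t$. On each side of $x_0$ there is a point where $g(v)\leq C\log t$, and there $I(v)=o(z)$. Integrating
\[
\frac{G(v)}{a}+\frac{\dot v^2}{2t}\geq\frac{\sqrt{G(v)}\,|\dot v|}{2z}
\]
from these two points to $x_0$ gives $Q(v)/a+\|v\|^2/(2t)\geq I(v(x_0))/z-o(1)$. For the lower bound, let $v$ descend from $A(z)$ at $x_0$ to zero on both sides, with $\dot v^2=2t(G(v)+1)/a$, and then stay at zero. The descent takes length $O(A(z)/z)=o(1)$, and $Q(v)/a+\|v\|^2/(2t)\leq\{I(A(z))+A(z)\}/z$. This proves \eqref{VF}.

By \eqref{exactgain} and \eqref{VF}, $F(cz)-F(z)\to2\log c$ for all $c>0$. Also $F(cz)\geq F(z)+(1-1/c)I(A(z))/z$. Letting $c\to1$ from both sides gives $I(A(z))/z\to2$, and so $\log g(A(z))=F(z)+2+o(1)$. For large $y$, the point $I^{-1}(y)$ lies between $A((1-\eps)y/2)$ and $A((1+\eps)y/2)$. By monotonicity, $\log g(I^{-1}(y))=F(y/2)+2+o(1)$. Consequently
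\[
g(I^{-1}(cy))/g(I^{-1}(y))\to c^2\quad\text{as }y\to\infty,
\]
locally uniformly in $c>0$. The derivative of $I^{-1}$ is $G(I^{-1})^{-1/2}$. Put $\omega=I/(2\sqrt G)$ and $x_y=I^{-1}(e^{y/2}I(x))$. Then, as $x\to\infty$,
\[
\frac{x_y-x}{\omega(x)}=2\int_1^{e^{y/2}}\Bigl\{\frac{G(x)}{G(I^{-1}(cI(x)))}\Bigr\}^{1/2}\dd c\to y,\qquad\frac{g(x_y)}{g(x)}\to e^y.
\]
As $g$ is monotone, \eqref{dehaan} follows.

\emph{(iii) implies (i).} We verify \eqref{criterion} with $\Lambda_\infty=\Lambda_0$. Fix a weight $u$, and let $v=v_n$ be maximising for $u$. Put $m=\mu(g(v))$ and $E=\mu(\dot v^2)/(2n)$.

\emph{Step 1: a smooth approximate inverse of $\log g$.} Let $U_0(z)=\inf\{x:\log g(x)\geq z\}$ for large $z$. By \eqref{dehaan} and monotonicity,
\[
U_0(z+y)=U_0(z)+(y+o(1))\,\omega(U_0(z))
\]
as $z\to\infty$, locally uniformly in $y$. Let $U$ be the convolution of $U_0$ with a smooth, even, compactly supported probability density. Then $U(z)=U_0(z)+o(\omega(U_0(z)))$ and $\dot U(z+y)\sim\omega(U_0(z))$, locally uniformly in $y$. Thus
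\begin{equation}
\label{inverse}
\log g(U(z))=z+o(1),\qquad\dot U(z+y)/\dot U(z)\to1.
\end{equation}
In particular $U(z)$ and $\dot U(z)$ are $e^{o(z)}$. Lemma \ref{laplace}(i) then gives $\max v\leq n^{o(1)}$.

\emph{Step 2: $E\leq C(1+m)$.} Put $Y(y)=\int_0^yg^{-1/2}$, and define $\bar v\geq v$ by
\[
Y(\bar v(x))=\max_{x'\in\X}\{Y(v(x'))-\sqrt n\,|x-x'|\}.
\]
Then $\dot{\bar v}^2\leq ng(\bar v)$ almost everywhere. On each component of $\{\bar v>v\}$ equality holds, and $\bar v$ descends monotonically from the one or two endpoints where $\bar v=v$. The function $v$ passes through the same values on the same stretches. Therefore
\[
\mu(g(\bar v))\leq m+n^{-1/2}\mu\bigl(\sqrt{g(v)}\,|\dot v|\bigr)\leq m+\sqrt{2mE}.
\]
Also $\bar v(0)^2\leq v(0)^2+n^{o(1)}$. Since $J_{n,u}(\bar v)\leq J_{n,u}(v)+o(1)$, we get $E\leq\frac52\mu(g(\bar v))+o(1)$, and the claim follows.

\emph{Step 3: a competitor for the weight $1$.} Fix $\eps\in(0,1/2)$ and a small $\eta>0$. For large $y$ put
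\[
T(x,y)=U\bigl(U^{-1}(y)+\log((1-\eps)u(x))\bigr).
\]
By \eqref{inverse} there is $B$ such that, for $y\geq B$,
\[
\Bigl|\log\frac{g(T(x,y))}{(1-\eps)u(x)g(y)}\Bigr|\leq\eta,\qquad|\partial_yT(x,y)-1|\leq\eta.
\]
For $B'>B$ define $\widetilde T=T$ on $y\geq B'$, and $\widetilde T(x,y)=T(x,B')-(1+2\eta)(B'-y)$ on $y<B'$. For $B\leq y\leq B'$ we have $\widetilde T\leq T-\eta(B'-y)$. Hence we can fix $B'$ so large that $g(\widetilde T)\leq e^\eta\kappa$ on $y\leq B$.

Let $\lambda_0\geq\kappa$ be the density of the absolutely continuous part of $\Lambda_0$, let $\Lambda_s$ be the singular part, and put $K=2g(B')$. Let $k$ be a Borel function equal to $\min(\lambda_0,K)$ $\mu$-a.e.\ and to $K$ $\Lambda_s$-a.e. Choose a smooth $v_0$, independent of $n$, with
\[
\Lambda_0(|\log g(v_0)-\log k|)+\mu(|g(v_0)-k|)\leq\eta.
\]
Our competitor is $\tilde v(x)=\max\{v_0(x),\widetilde T(x,v(x))\}$. By Step 1, $|\tilde v|$ and $|\partial_x\widetilde T(x,v(x))|$ are at most $n^{o(1)}$. By Step 2, and since $E\leq C\log n$,
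\begin{equation}
\label{energy}
\frac{\|\tilde v\|^2}{2n}\leq(1+2\eta)^2E+o(1)\leq E+C\eta(1+m)+o(1).
\end{equation}
Here and below $C$ does not depend on $\eps$, $\eta$ or $n$.

Put $f=(1-\eps)ug(v)$. Up to a factor in $[e^{-\eta},e^\eta]$, the function $g(\widetilde T(\cdot,v))$ equals a function $f_1$ with $f_1=f$ on $\{v>B'\}$ and $f_1\leq\max(f,\kappa)$ on $\{v\leq B'\}$. On the latter set $f\leq K$. It follows that $f_2=\max(k,f_1)$ lies between $f$ and $\lambda_0$ $\mu$-a.e., and that $f_2\geq f$ $\Lambda_s$-a.e. The map $y\mapsto\lambda_0\log y-y$ is concave with maximum at $\lambda_0$, so
\begin{align*}
\Lambda_0(\log g(\tilde v))-\mu(g(\tilde v))&\geq\Lambda_0(\log f_2)-\mu(f_2)-C\eta(1+m)\\
&\geq\Lambda_0(\log f)-\mu(f)-C\eta(1+m).
\end{align*}
Combining this with \eqref{energy} and $\mu(ug(v))\geq m/2$, we find
\[
J_{n,1}(\tilde v)\geq J_{n,u}(v)+\Lambda_0(\log((1-\eps)u))+\eps m/2-C\eta(1+m)-o(1).
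\]
Take $\eta$ with $C\eta\leq\eps/2$. Then $M(n,1)\geq M(n,u)+\Lambda_0(\log u)-C\eps-o(1)$. Letting $\eps\to0$ proves \eqref{criterion}.
\end{proof}

\begin{rem}
The restriction $\Lambda_0\geq\kappa\mu$ is unavoidable, since $\Lambda_w\geq\kappa\mu$ for all $w$. Remark 2 in \cite{gs13} enforces it by adding independent Poisson points of intensity $\kappa\mu$ to the data. In the setting of Theorem \ref{gamma}, this device recovers every finite measure if and only if $g\in\Gamma$. \qed
\end{rem}

\begin{rem}
The equivalence in Theorem \ref{gamma} is proved for Brownian motion only. For $\alpha>1$ the answer is different: by Theorem \ref{monotone}(ii), no monotone link with $\kappa>0$ is consistent at all $\Lambda_0\geq\kappa\mu$. For the remaining processes with $\alpha\leq1$ we have only the necessary condition of Theorem \ref{monotone}(i). We do not treat priors with random hyperparameters, such as the one in \cite{adams09}. \qed
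\end{rem}

\section{Examples of the prior}
\label{priors}

\begin{exam}
Let $W$ be the Mat\'ern process with $d=2$ and $\alpha=1$. For the link $\kappa+|x|$, Theorem \ref{limit} shows that the posterior keeps $3/5$ of the mass on an arc and $1/3$ of the mass of an atom. For $\kappa+x^2$ the fractions are $3/4$ and $1/2$. They depend neither on $\kappa>0$ nor on the variance of $W$. For the first link, a smooth peak of fixed mass and radius $o(n^{-1/6})$ loses the same two thirds as an atom. \qed
\end{exam}

\begin{exam}
Let $g(x)=\log(1+e^x)$ be the softplus link, and let $W$ be any of our processes with $\alpha>2$. Let $\Lambda_0=a\delta_{x_0}$ with $x_0\in(0,1)^d$ and $a>0$. We show that the posterior converges almost surely to $\theta\Lambda_0$, where $\theta=2/(2+d)$. In the plane, the squared exponential prior thus loses exactly half of the mass.

We verify \eqref{criterion}. Let $v_n$ be maximising for $u$, and put $A_n=v_n(x_0)$. By \eqref{cap}, $\mu(g(v))\geq c_0v(x_0)_+^{1/\theta}\|v\|^{-d/2}$ for $v\neq0$. Maximising over $v(x_0)$ gives
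\[
J_{n,u}(v)\leq\tfrac12a\theta d\log(1+\|v\|)-\tfrac14\mu(g(v))-\frac{\|v\|^2}{2n}+C.
\]
With $k,q$ as in \eqref{kq}, the function $n^{\theta d/4}k-\sqrt n\,q$ shows that $M(n,u)\geq\frac14a\theta d\log n-C$. Hence $\|v_n\|/\sqrt n$ and $\mu(g(v_n))$ are bounded, $A_n\to\infty$, and $A_n=O(n^{\theta d/4})=o(\sqrt n)$.

Every subsequence has a further one along which $v_n/\sqrt n$ converges to some $f$, weakly in $\hh$ and in $C^2$. Then $f\leq0=f(x_0)$, so $\Sigma=\eps\,\mathrm{Id}-\nabla^2f(x_0)$ is positive definite for $\eps>0$. For small $z$ and large $n$, the average of $v_n(x_0\pm z)$ is at least $A_n-\frac12\sqrt n\,z^\top\Sigma z$. Since $g(x)\geq x_+$ and $x_+$ is convex,
\[
\mu(ug(v_n))\geq(1-o(1))\,u(x_0)\,c_\Sigma A_n^{1/\theta}n^{-d/4},\qquad c_\Sigma=\int(1-\tfrac12z^\top\Sigma z)_+\dd z.
\]
Put $\tilde v_n=u(x_0)^\theta A_nk+\sqrt n(f-\eps q)$. We have $(f-\eps q)(x_0+z)\leq-\frac12z^\top\Sigma z$ for small $z$, and $f-\eps q\leq-c_0$ elsewhere. As $g(x)\leq x_++e^{-|x|}$,
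\[
\mu(g(\tilde v_n))\leq(1+o(1))\,u(x_0)\,c_\Sigma A_n^{1/\theta}n^{-d/4}+o(1)\leq\mu(ug(v_n))+o(1).
\]
Finally, $\|\tilde v_n\|/\sqrt n\leq\|v_n\|/\sqrt n+\eps\|q\|+o(1)$. Thus
\[
J_{n,1}(\tilde v_n)\geq J_{n,u}(v_n)+a\theta\log u(x_0)-C\eps-o(1),
\]
which gives \eqref{criterion}. \qed
\end{exam}

\begin{exam}
Let $W$ be as in Theorem \ref{gamma}, and let $\kappa>0$. The link $\kappa+e^x$ satisfies \eqref{dehaan} with $\omega=1$, so it is consistent at every $\Lambda_0\geq\kappa\mu$. No monotone Lipschitz link with infimum $\kappa$ has this property. Slower growth is possible: $\exp(\sqrt{1+x_+})$ is in $\Gamma$, with $\omega(x)=2\sqrt x$.

Growth alone is not enough. For $0<c\leq1$, the increasing link $\kappa+\exp(x+c\sin x)$ is not in $\Gamma$. Indeed, along $x\in2\pi\mathbb{N}$, \eqref{dehaan} would force $y\omega_0+c\sin(y\omega_0)=y$ for some $\omega_0>0$ and all $y$. This link is therefore inconsistent at $g(0)\mu+a\delta_{1/2}$ for some $a>0$, however small $c$ is. \qed
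\end{exam}

\appendix
\section{}
\label{appendix}

\begin{proof}[Proof of Lemma \ref{laplace}]
By (W2), $\log g(v)$ is H\"older continuous with constant at most $C\|v\|$. So it is within one of its maximum on a set of measure at least $(2+\|v\|)^{-C}$, and
\begin{equation}
\label{sup}
\max_\X\log g(v)\leq\log\mu(g(v))+C\log(2+\|v\|).
\end{equation}
For measures $\nu$ of bounded mass it follows that
\begin{equation}
\label{apriori}
\nu(\log g(v))\leq\tfrac14\mu(g(v))+C\log(2+\|v\|).
\end{equation}
Hence $J_{t,u}(v)\leq C\log t-\frac14\mu(g(v))-\|v\|^2/(4t)$, while $J_{t,u}(0)\geq-C$. Together with \eqref{sup}, this proves (i).

Put $\ell=\log n$, $\delta=\ell^{-3}$ and $R=\ell\sqrt n$, and define
\begin{align*}
\mathcal{V}_n&=\{v\in\hh:J_{n,1}(v)\geq M(n,1)-\ell^{-1/2}\},\\
\mathcal{G}_n&=\{v\in\hh:\|v\|\leq R,\ \mu(g(v))\leq\ell^2,\ \log g(v)\geq-\ell^2\text{ on }\operatorname{supp}\Lambda_0\}.
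\end{align*}
From now on $n$ is large. The last condition in $\mathcal{G}_n$ is automatic if $\kappa>0$. If $\Lambda_0=a\delta_{x_0}$, it holds on $\mathcal{V}_n$, because $a\log g(v(x_0))\geq J_{n,1}(v)\geq-C$ there. So $\mathcal{V}_n\subset\mathcal{G}_n$ by (i).

By \eqref{sup}, $|\log g(v)|\leq\ell^2$ on $\operatorname{supp}\Lambda_0$ for $v\in\mathcal{G}_n$. For a fixed function $f$ bounded by $\ell^2$ there, Bernstein's inequality for Poisson integrals gives
\[
\pp(|(\nu_n-\Lambda_0)(f)|>\delta)\leq2\exp(-c_0n\ell^{-10}).
\]
By (W2) and $d/s<2$, the set $\mathcal{G}_n$ has a $\delta$-net for $\|\cdot\|_\infty$ with at most $\exp(n^{1-c_0})$ elements. Therefore, outside an event of probability $n^{-2}$,
\begin{equation}
\label{event}
|\nu_n(\X)-\Lambda_0(\X)|\leq\delta,\qquad\sup_{v\in\mathcal{G}_n}|(\nu_n-\Lambda_0)(\log g(v))|\leq C\delta.
\end{equation}

Assume \eqref{event}, and let $\|w-v\|_\infty\leq2\delta$ with $v\in\hh$. Then $|\log g(w)-\log g(v)|\leq C\delta$. If $v\in\mathcal{G}_n$, it follows that
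\begin{equation}
\label{close}
\rho(\Lambda_w,\Lambda_v)\leq C/\ell,\qquad\Bigl|\Phi_n(w)-J_{n,1}(v)-\frac{\|v\|^2}{2n}\Bigr|\leq C/\ell.
\end{equation}
For any $v$, \eqref{apriori} gives
\begin{equation}
\label{crude}
\Phi_n(w)\leq C\log(2+\|v\|)-\tfrac12\mu(g(v)).
\end{equation}
If $\|v\|\leq R$ and $v\notin\mathcal{G}_n$, then $\Phi_n(w)\leq-c_0\ell^2$. This follows from \eqref{crude} when $\mu(g(v))>\ell^2$, and directly in the remaining case, where $\Lambda_0=a\delta_{x_0}$ and $\log g(v(x_0))<-\ell^2$.

Apply the first bound of Theorem \ref{borell} to some $v$ with $J_{n,1}(v)\geq M(n,1)-1/\ell$. By \eqref{close} and (W1), the denominator of \eqref{post} is at least $\exp\{n(M(n,1)-C/\ell)\}$.

Let $A$ be the set of $w$ at uniform distance more than $\delta$ from $\mathcal{V}_n$. Split $A$ according to the smallest integer $k\geq1$ with $w\in\delta\mathbb{B}_1+k\hh_1$; such a $k$ exists almost surely. By Theorem \ref{borell}, the $k$th piece has prior mass at most $\exp\{-\frac12(k-\beta_n)_+^2\}$, where $\beta_n=1+\sqrt{2\phi_0(\delta)}\leq\ell^C$. If $k\leq R$, then on this piece
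\[
n\Phi_n(w)\leq n(M(n,1)-\ell^{-1/2}+C/\ell)+k^2/2,
\]
and $k^2-(k-\beta_n)_+^2\leq2R\beta_n=o(n/\ell)$. If $k>R$, then by \eqref{crude} the piece contributes at most $\exp\{Cn\log(2+k)-k^2/8\}\leq e^{-k^2/16}$ to the numerator of \eqref{post}. Summing over $k$ and using $M(n,1)\geq-C$, we obtain $\Pi(A|X^{(n)})\leq\exp(-\frac12n\ell^{-1/2})$. By \eqref{close}, on the event \eqref{event},
\begin{equation}
\label{reduction}
\Pi\Bigl(w:\inf_{v\in\mathcal{V}_n}\rho(\Lambda_w,\Lambda_v)>C/\ell\,\Big|\,X^{(n)}\Bigr)\leq\exp(-\tfrac12n\ell^{-1/2}).
\end{equation}
If the posterior is consistent, \eqref{reduction} forces $\inf_{v\in\mathcal{V}_n}\rho(\Lambda_v,\Lambda_0)\to0$. This proves (ii).

For (iii), let $v_n\in\mathcal{V}_n$ be arbitrary, let $f$ be smooth, and let $|\tau|$ be small. Then $M(n,1+\tau f)\geq J_{n,1}(v_n)-\tau\Lambda_{v_n}(f)$, so \eqref{criterion} gives
\[
\liminf_n\tau\Lambda_{v_n}(f)\geq\Lambda_\infty(\log(1+\tau f)).
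\]
Letting $\tau\to0$ from both sides shows that $\Lambda_{v_n}(f)\to\Lambda_\infty(f)$. Hence $\sup_{v\in\mathcal{V}_n}\rho(\Lambda_v,\Lambda_\infty)\to0$. Now \eqref{reduction} and the Borel-Cantelli lemma give (iii). When $\kappa>0$, all constants depend on $\Lambda_0$ only through an upper bound on its mass, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{slices}]
We prove (i). Fix $\eta>0$. Take $r$ so small that the tubes of radius $r$ over the sets $F_j$ are disjoint subsets of $\X$, on which $(y,z)\mapsto y+z$ is injective with Jacobian at least $(1+\eta)^{-1}$. For $L\geq1$, let $H^k_L$ be $H^k$ with the squared norm $\int(L^2+|\xi|^2)^k|\hat v|^2$. Consider the linear map
\[
T:H_L^k(\rr^d)\to\bigoplus_jL_2\bigl(F_j,\sigma_j;H^k_L(\rr^{d-D_j})\bigr),\qquad Tv=(\varphi_y)_y.
\]
For integer $k$ the squared norm is $\sum_i\binom kiL^{2(k-i)}\|\nabla^iv\|_2^2$, with the Hilbert-Schmidt norm on tensors. Restricting $\nabla^iv$ to a subspace does not increase that norm. The terms in which a derivative falls on $\chi_r$ add $O(1/L)$ to the norm of $T$. So for large $L$ the norm of $T$ is at most $1+\eta$, both for $k=0$ and for $k=\lceil s\rceil$. After a Fourier transform all these spaces are weighted $L_2$-spaces. The Stein-Weiss interpolation theorem \citep[Theorem 5.4.1]{bergh76} then gives the same bound for $k=s$.

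Identify $v\in\hh$ with its extension of minimal norm in $H^s(\rr^d)$. Let $P$ be the projection on frequencies $|\xi|\leq\Xi$. For large $\Xi$ we have $\|(1-P)v\|_{H^s_L}\leq(1+\eta)\|v\|$, and hence $\|T(1-P)v\|\leq(1+\eta)^2\|v\|$. The operator $TP$ is compact on $\hh$, because the functions $Pv$ with $\|v\|\leq1$ have uniformly bounded derivatives of every order. Therefore
\[
\|TPv\|\leq\eta\|v\|+C\mu(|v|).
\]
Otherwise there would be unit vectors $v_i$ with $\mu(|v_i|)\to0$ and $\|TPv_i\|>\eta$. They would tend to zero weakly in $\hh$, contradicting compactness. Adding the two bounds, squaring, and taking $\eta$ small proves (i).

We prove (ii). Let $\pi_\iota$ be the image of the measure $\iota^{-c}|\hat f_\iota(\xi)|^2\dd\xi$ under $\xi\mapsto\iota^2|\xi|^2$. Its $k$th moment is $\iota^{2k-c}\|\nabla^kf_\iota\|_2^2$. In a local orthonormal frame of the normal bundle, $f_\iota(x)=\Theta(x,z(x)/\iota)$, where $\Theta$ and its derivatives decrease rapidly in the second argument. On $N_j$, the differential of $z(x)$ is the orthogonal projection on $E_y$. In $\iota^k\nabla^kf_\iota$, all terms carry a factor $\iota$, except the one in which $\Theta$ is differentiated $k$ times in its second argument. Substituting $z=\iota z'$ and using dominated convergence, we get
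\[
\iota^{2k-c}\|\nabla^kf_\iota\|_2^2\to\|\nabla^k\varphi\|_2^2\,\sigma_j(b^2h^{c-2k}),\qquad k=0,1,2,\ldots
\]
The limits are the moments of the image $\pi$ of $b(y)^2h(y)^c|\hat\varphi(\xi)|^2\dd\sigma_j(y)\dd\xi$ under $(y,\xi)\mapsto|\xi|^2/h(y)^2$. This measure has compact support, so it is determined by its moments. Hence $\pi_\iota\to\pi$ weakly, with all moments bounded, and
\[
\iota^{2s-c}\|f_\iota\|^2_{H^s}=\int(\iota^2+\tau)^s\dd\pi_\iota(\tau)\to\int\tau^s\dd\pi(\tau)=[\varphi]^2\,\sigma_j(b^2h^{c-2s}).\qedhere
\]
\end{proof}

\end{document}
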